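# ACCELERATED NONLINEAR INEXACT UZAWA ALGORITHMS FOR STRONGLY MONOTONE SADDLE-POINT PROBLEMS WITH SCHUR SOLVERS OF UNKNOWN ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zou proved local convergence of a nonlinear inexact Uzawa algorithm that needs no eigenvalue estimates. We construct an algorithm of this kind that converges globally at an accelerated rate. The nonlinear block is assumed strongly monotone and given as a Lipschitz convex gradient plus a Lipschitz monotone map; $\kappa$ is its condition number. The Schur complement is treated by a possibly nonlinear iteration whose energy-norm error decays on a scale of $T$ steps. Neither $\kappa$ nor $T$ is known to the algorithm. In exact arithmetic, it reduces the error by a factor $\varepsilon$ with $O(\sqrt\kappa\log(2\kappa/\varepsilon)+\log T)$ evaluations of the nonlinear block and $O(T\sqrt\kappa\log(2\kappa/\varepsilon))$ solver steps. For gradient maps, conjugate gradient solves, and $\varepsilon\le1/\kappa$, the leading terms match known lower bounds. We also prove that the additive term $\log T$ is unavoidable for deterministic linear-span methods that keep the optimal order of solver steps.

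**Key words.** nonlinear saddle-point problems, inexact Uzawa algorithm, preconditioning, acceleration, lower bounds

**AMS subject classifications.** 65F10, 65K10, 90C25

## 1. Introduction.

We study iterative methods for the system

$$F(x)+By=f,\qquad B^\top x=g,\tag{1.1}$$

in which $B\in R^{n\times m}$ has full column rank and $F:R^n\to R^n$ is strongly monotone and Lipschitz continuous. If $F=\nabla J$, then (1.1) characterizes the minimizer of $J(x)-(f,x)$ subject to $B^\top x=g$. A symmetric positive definite preconditioner $\hat A$ for $F$ gives the approximate Schur complement

$$H=B^\top\hat A^{-1}B,$$

which can usually be inverted only by an inner iteration.

Nonlinear inner iterations for linear saddle-point problems were analyzed in [1, 9], and inexact Uzawa methods for nonlinear problems in [6]. Hu and Zou [10] combined the two, allowing a nonlinear solver for $H$ with any relative energy-norm accuracy $\delta_g<1$. Their main result [10, Theorem 3.2] is local. It assumes a Lipschitz generalized Jacobian and two further inner solves with tolerances below $1/3$ and $1/2$, measured in norms that are not directly computable. Its contraction factor is at best $1-O(1/\kappa_0)$. Here $\kappa_0$ is $(1+\delta_g)/(1-\delta_g)$ times the largest condition number of the preconditioned Jacobians.

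Global results for related schemes were later obtained in [3, 4, 8], under conditions that tie the step sizes or preconditioners to the constants of the problem. The strongest complexity result for $F=\nabla J$ is due to Salim, Condat, Kovalev, and Richtárik [18]. Let $\kappa$ and $\chi$ be the condition numbers of $J$ and $B^\top B$. They showed that linear-span methods need, in the worst case,

$$\Omega\big(\sqrt\kappa\log(1/\varepsilon)\big)\ \text{gradients}\quad\text{and}\quad\Omega\big(\sqrt{\kappa\chi}\log(1/\varepsilon)\big)\ \text{products with }B,B^\top,\tag{1.2}$$

and they attained both bounds given the extreme curvatures of $J$ and the extreme eigenvalues of $B^\top B$. Chen and Wei [5] attain (1.2) given the curvatures and a fixed linear Schur solver of known accuracy. In decentralized problems, varying approximate projections [13] and nongradient maps [12] have been treated optimally, again with known constants. The parameter-free augmented Lagrangian methods of [21] cover a wider, composite class, but their bound under strong convexity is $O(\varepsilon^{-1/2}\log(1/\varepsilon))$.

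This paper has two aims. The first is to obtain the accelerated rate globally, with a nonlinear Schur solver and with none of these constants. Theorem 2.3 does so for strongly monotone sums of a Lipschitz convex gradient and a Lipschitz monotone map. No Jacobian is used and every test is computable. With the solver of [10], the dependence on $\kappa/(1-\delta_g)$ drops to $\sqrt\kappa/(1-\delta_g)$ in the number of solver calls. The number of evaluations of $F$ depends on $\delta_g$ only through an additive logarithm.

The second aim is to determine what it costs not to know the quality of the solver. With conjugate gradient solves, our algorithm spends $O(\log\chi)$ extra evaluations. Theorem 4.1 shows that this order is necessary for deterministic linear-span methods that use the optimal order of products. To our knowledge both results are new.

Several ingredients are borrowed. The outer loop is a proximal method of multipliers [17], with errors measured by enlargements [2, 19]. The inner step is of accelerated extragradient type [7], and carrying the projection error forward is related to the error feedback of [13]. Guessing and revising a monotonicity constant goes back to [16]; see [11, 14] for recent unconstrained or exactly projected versions. Estimating an energy norm by extra solver steps is classical [20]. What we add is a single potential for the whole adaptive iteration, a checkpoint scheme that monitors it with an unreliable solver, and the lower bound.

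Section 2 presents and analyzes the algorithms. Section 3 admits variable preconditioners and shows that, for gradient maps that are $C^1$ near the solution, the asymptotic rate depends only on the Jacobian there. Section 4 proves the lower bound.

## 2. Nonlinear inexact Uzawa algorithms without spectral estimates.

### 2.1. Notation and assumptions.

We write $\|x\|_M=(Mx,x)^{1/2}$, and $C$ denotes absolute constants. Arithmetic is exact. We make two assumptions.

**(A1)** $F=F_0+F_1$, where $F_0=\nabla J$ with $J$ convex, $F_1$ is monotone, and each can be evaluated. For some $\mu>0$ and $L_0,L_1\ge0$, and all $\xi,\eta$,

$$(F(\xi)-F(\eta),\xi-\eta)\ge\mu\|\xi-\eta\|_{\hat A}^2,\qquad\|F_i(\xi)-F_i(\eta)\|_{\hat A^{-1}}\le L_i\|\xi-\eta\|_{\hat A}.$$

**(A2)** For each integer $t\ge1$, called the *effort*, there is a solver $\Psi_t$ costing $t$ *solver steps*. For some $T\ge1$, every call satisfies

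$$\|\Psi_t(c)-H^{-1}c\|_H^2\le\frac{T^2}{T^2+t^2}\,\|c\|_{H^{-1}}^2.$$

The solver may be nonlinear and may change between calls. There are two main examples.

- Take $t$ steps of the preconditioned conjugate gradient (PCG) method with preconditioner $\hat K$, and let $\chi=\operatorname{cond}(\hat K^{-1}H)$. The relative error is at most $1/\cosh(2t/\sqrt\chi)$, so $T=\sqrt\chi$ works.
- Take $t$ steps of iterative refinement with any solver of relative accuracy $\delta_g<1$, as in [10, (3.19)]. Since $\delta_g^{-2t}\ge e^{2t(1-\delta_g)}$, we may take $T=1/(1-\delta_g)$.

Under (A1), system (1.1) has a unique solution $(x^*,y^*)$. Set

$$L=\big(\sqrt{L_0}+L_1/\sqrt\mu\big)^2,\qquad\kappa=L/\mu,\qquad E(x,y)^2=L\|x-x^*\|_{\hat A}^2+L^{-1}\|y-y^*\|_H^2.$$

In the setting of [10] we have $F_1=0$ and $\kappa=L_0/\mu$.

In the rest of section 2 we absorb $f$ into $F_0$ and use the variable $\hat A^{1/2}x$. Thus $f=0$, $\hat A=I$, and $H=B^\top B$. As with PCG, no square root is needed when the formulas are written in the original variables. Note that $\|By\|=\|y\|_H$ and $\|B^\top\xi\|_{H^{-1}}\le\|\xi\|$.

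### 2.2. Properties of $F$ in terms of its approximate values.

By [15, Theorem 2.1.5], $\|F_0(\xi)-F_0(\eta)\|^2\le L_0(F_0(\xi)-F_0(\eta),\xi-\eta)$. Together with (A1), this gives

$$\|F(\xi)-F(\eta)\|^2\le L\,(F(\xi)-F(\eta),\xi-\eta).\tag{2.1}$$

In particular $F$ is $L$-Lipschitz and $\kappa\ge1$.

A *state* is a quadruple $S=(x,y,v,a)\in R^n\times R^m\times R^n\times R$ such that

$$J(x)-J(\eta)+(F_1(\eta)-v,x-\eta)\le a\qquad\forall\eta\in R^n.\tag{2.2}$$

Thus $v$ approximates $F(x)$, with error $a\ge0$. Every $(x,y,F(x),0)$ is a state. For two states we put

$$\mathcal D(S,\tilde S)=(v-\tilde v,x-\tilde x)+4(a+\tilde a).$$

**Lemma 2.1.** *Any two states satisfy $\mu\|x-\tilde x\|^2\le2\mathcal D$ and $\|v-\tilde v\|^2\le2L\mathcal D$.*

*Proof.* By convexity, (2.2) implies $(F(\eta)-v,x-\eta)\le a$. Apply this to $S$ at $\eta=x-(x-\tilde x)/4$ and to $\tilde S$ at $\tilde\eta=\tilde x+(x-\tilde x)/4$. Adding gives $(F(\eta)-F(\tilde\eta),x-\tilde x)\le\mathcal D$. Since $\eta-\tilde\eta=(x-\tilde x)/2$, the first bound follows.

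As $F$ is bijective, we may instead choose $F(\eta)=v-(v-\tilde v)/4$ and $F(\tilde\eta)=\tilde v+(v-\tilde v)/4$. This gives $(v-\tilde v,\eta-\tilde\eta)\le\mathcal D$, and (2.1) yields the second bound. □

For parameters $\sigma,\beta>0$, define the *gap*

$$G(S)=a+\frac1{2\sigma}\|v+By\|^2+\frac\beta2\|B^\top x-g\|_{H^{-1}}^2.$$

**Lemma 2.2.** *If $\sigma\le L$ and $\beta\ge\mu$, then $E(x,y)^2\le64\kappa^2G(S)$.*

*Proof.* Take $\tilde S=(x^*,y^*,F(x^*),0)$, $r=v+By$, and $c=B^\top x-g$. Then $\mathcal D=(r,x-x^*)-(y-y^*,c)+4a$. Lemma 2.1 gives

$$\|x-x^*\|\le\sqrt{2\mathcal D/\mu},\qquad\|y-y^*\|_H\le\|r\|+\sqrt{2L\mathcal D}.$$

By Young's inequality, $\mathcal D\le5\|r\|^2/\mu+5L\|c\|_{H^{-1}}^2+8a\le10\kappa G$. Hence $E^2\le2\kappa\mathcal D+4\mathcal D+2\|r\|^2/L\le64\kappa^2G$. □

### 2.3. Algorithms and their convergence.

The basic iteration runs in *cycles*. A cycle with *center* $\bar S=(\bar x,\bar y,\bar v,\bar a)$ approximately solves

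$$F(x)+\sigma(x-\bar x)+By=0,\qquad B^\top x-\beta^{-1}H(y-\bar y)=g.$$

A *configuration* $\mathcal C$ consists of the center, a current state $S$, an auxiliary multiplier $w$, the parameters $\sigma,\beta$, a step counter $k$, and the number $s$ of accepted cycles. To *open a cycle* means to set $S=\bar S$, $w=\bar y$, and $k=0$. We abbreviate

$$\alpha=\tfrac14\sqrt{\sigma/\beta},\qquad N=5/\alpha.$$

The initial configuration $\mathcal C_0$ opens a cycle with $\bar S=(x_0,y_0,F(x_0),0)$, $s=0$, and

$$\sigma=\|F(x_{-1})-F(x_0)\|/\|x_{-1}-x_0\|,\qquad\beta=64\sigma,$$

where $x_{-1}\ne x_0$ is arbitrary. The *depth* of a configuration is the number of steps of the following algorithm that lead to it from $\mathcal C_0$.

**Algorithm 2.1** (one accelerated Uzawa step with effort $t$).

*Step* 1. Compute $z=\bar x-(v+By)/\sigma$ and $\xi=(1-\alpha)x+\alpha z$, and then

$$w'=w+\Psi_t\big(\beta(B^\top\xi-g)-H(w-\bar y)\big),\qquad y'=(1-\alpha)y+\alpha w'.$$

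*Step* 2. Compute

$$\begin{aligned}
\zeta&=\bar x-\big[(1-\alpha)v+\alpha F_0(\xi)+\alpha F_1(z)+By'\big]/\sigma,& h&=F_0(\xi)+F_1(\zeta),\\
x'&=(1-\alpha)x+\alpha\zeta,& v'&=(1-\alpha)v+\alpha h,\\
D&=(F_0(x')-F_0(\xi),x'-\xi),& a'&=(1-\alpha)\big[a+\alpha(h-v,\zeta-x)\big]+D.
\end{aligned}$$

*Step* 3. Test whether

$$D+\frac{\alpha^2}{2\sigma}\|F_1(\zeta)-F_1(z)\|^2\le\frac\sigma8\|\zeta-z\|^2.\tag{2.3}$$

If not, multiply $\beta$ by 4, open a cycle, and stop. Otherwise replace $S,w,k$ by $(x',y',v',a'),w',k+1$.

*Step* 4. If $k=N$, let $\mathcal D=\mathcal D(S,\bar S)$, apply the first rule that fits, and open a cycle:

- (a) if $64\sigma\|x-\bar x\|^2>\mathcal D$, divide $\sigma$ by 4;
- (b) if $64\|v-\bar v\|^2>\beta\mathcal D$, multiply $\beta$ by 4;
- (c) otherwise accept the cycle: set $\bar S=S$ and increase $s$ by 1.

To measure progress, let $\lambda(\xi)=\bar y+\beta H^{-1}(B^\top\xi-g)$ and $z=\bar x-(v+By)/\sigma$. Define

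$$\Gamma=a+\frac\sigma2\|x-z\|^2+\frac1{2\beta}\|y-\lambda(x)\|_H^2,\qquad P=\frac1{2\beta}\|w-\lambda(x)\|_H^2,$$

$$V(\mathcal C)=2^s\,\frac\sigma\beta\,\max\Big\{G(\bar S),\ \frac{\Gamma+P}{2(1-\alpha)^k}\Big\}.\tag{2.4}$$

We shall see that $V$ does not increase when $t\ge5T$. It is computable except for the squared $H^{-1}$-norms of the three known vectors

$$B^\top\bar x-g,\qquad H(y-\bar y)-\beta(B^\top x-g),\qquad H(w-\bar y)-\beta(B^\top x-g).$$

To estimate $\|c\|_{H^{-1}}^2$ with *precision* $p\ge0$, set $d_0=0$ and

$$d_{j+1}=d_j+\Psi_t(c-Hd_j),\qquad\ell_j=2(c,d_j)-\|d_j\|_H^2,\qquad U_{t,p}(c)=\ell_p+2\cdot4^p(\ell_{p+1}-\ell_p).$$

Let $V_{t,p}$ be (2.4) with the three squared norms replaced by these estimates. It costs $3(p+1)$ calls of $\Psi_t$ and no evaluation of $F$.

The main algorithm finds the effort by monitoring $V$. It stores a thoroughly checked *anchor* $\mathcal A$ and a *working configuration* $\mathcal W$, of depths $\nu_A$ and $\nu_W$. Each is trusted only while the effort stays at or below a limit, $t_A$ or $t_W$. Put $\theta_0=1$ and $\theta_\nu=\prod_{j=1}^\nu(1+j^{-2})<4$.

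**Algorithm 2.2** (nonlinear inexact Uzawa with checkpoints). Begin with $t=1$.

*Step* 1 (restart). Set $\mathcal A=\mathcal W=\mathcal C_0$, $\tau=V_{t,0}(\mathcal C_0)$, $t_A=t_W=t$, and $b=1$.

*Step* 2 (advance). Apply Algorithm 2.1 $b$ times to a copy of $\mathcal W$, obtaining $\mathcal C$ of depth $\nu$. With $p=b+\lceil\log_2\nu\rceil$, test whether

$$V_{t,p}(\mathcal C)\le\theta_\nu\theta_{\nu-1}\tau.$$

If not, go to Step 4. Otherwise set $\mathcal W=\mathcal C$ and $t_W=2^bt$, and double $b$. Go to Step 3 if $\nu\ge2\nu_A$, and repeat Step 2 if not.

*Step* 3 (confirm). With $\nu=\nu_W$, test whether

$$V_{t,2\nu}(\mathcal W)\le\theta_\nu^2\tau.$$

If not, go to Step 4. Otherwise set $\mathcal A=\mathcal W$ and $t_A=t_W=2^\nu t$, give this anchor the *score* $4^\nu t$, and go to Step 2.

*Step* 4 (raise the effort). Double $t$ and set $b=1$. If $t>t_A$, go to Step 1. Otherwise, if $t>t_W$, roll back by setting $\mathcal W=\mathcal A$ and $t_W=t_A$. Then go to Step 2 if $\mathcal W=\mathcal A$, and to Step 3 if not.

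At any time, the *reported pair* is the center $(\bar x,\bar y)$ of the highest-scoring anchor so far, or $(x_0,y_0)$ if there is none.

We can now state the main result, whose proof occupies sections 2.4 and 2.5.

**Theorem 2.3.** *Assume* (A1) *and* (A2). *For every initial pair and every $\varepsilon\in(0,1)$, there is a moment after which the pair reported by Algorithm* 2.2 *always satisfies $E\le\varepsilon E(x_0,y_0)$. Up to that moment the algorithm uses at most*

$$C\Big(\sqrt\kappa\,\log\frac{2\kappa}\varepsilon+\log T\Big)\quad\text{evaluations of }F_0\text{ and }F_1\tag{2.5}$$

*and at most*

$$C\,T\sqrt\kappa\,\log\frac{2\kappa}\varepsilon\quad\text{solver steps.}\tag{2.6}$$

*None of $\mu,L_0,L_1,T,\varepsilon$ is an input.*

*Remark* 2.1. Outside the solver, each call is accompanied by a bounded number of products with $B$, $B^\top$, and the preconditioner. With PCG, (2.6) therefore bounds all such products, with $T=\sqrt\chi$. For $F_1=0$ and $\varepsilon\le1/\kappa$, the bounds have the orders in (1.2), apart from the term $\log\chi$ treated in section 4. We claim no optimality for $F_1\ne0$. The constants are large and have not been optimized, and we report no numerical experiments.

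*Remark* 2.2. A change of algorithm is needed for a global theorem. Take $n=m=B=1$ and $f=g=0$, with $F(0)=0$ and $F'(x)=1+6\min\{|x|,1\}^7$. This $F$ satisfies the smoothness and monotonicity assumptions of [10]. With exact inner solves, Algorithm 3.1 of [10] becomes

$$F(x_{i+1})=-y_i,\qquad y_{i+1}=y_i+\tfrac12F'(x_{i+1})x_{i+1}.$$

Since $F(\pm1)=\pm7/4$ and $F'(\pm1)=7$, it cycles between $y=-7/4$ and $y=7/4$.

### 2.4. An analysis of Algorithm 2.1.

The first lemma holds however inaccurate the solver is. Set $N_*=10240\sqrt\kappa$.

**Lemma 2.4.** *In every configuration reached from $\mathcal C_0$, both $S$ and $\bar S$ are states, and*

$$\mu/512\le\sigma\le L,\qquad64\mu\le\beta\le512L,\qquad\beta\ge64\sigma.\tag{2.7}$$

*If the depth is $\nu$, then*

$$E(\bar x,\bar y)^2\le2^{26}\kappa^3\,2^{-\nu/N_*}\,V(\mathcal C).\tag{2.8}$$

*Moreover, $V(\mathcal C_0)\le\kappa E(x_0,y_0)^2$.*

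*Proof.* For any $\eta$, convexity of $J$ and monotonicity of $F_1$ give

$$\begin{aligned}
J(x')&\le J(\xi)+(F_0(\xi),x'-\xi)+D\le(1-\alpha)J(x)+\alpha\big[J(\eta)+(F_0(\xi),\zeta-\eta)\big]+D,\\
(F_1(\eta),x'-\eta)&\le(1-\alpha)(F_1(\eta),x-\eta)+\alpha(F_1(\zeta),\zeta-\eta).
\end{aligned}$$

Add these, use (2.2) for $S$, and apply the identity

$$(1-\alpha)(v,x-\eta)+\alpha(h,\zeta-\eta)=(v',x'-\eta)+\alpha(1-\alpha)(h-v,\zeta-x).$$

The result is (2.2) for $(x',y',v',a')$.

Initially $\mu\le\sigma\le L$. By Lemma 2.1, rule (a) applies only if $\sigma>\mu/128$, and rule (b) only if $\beta<128L$. Since $x'-\xi=\alpha(\zeta-z)$, test (2.3) fails only if $\alpha^2(L_0+L_1^2/(2\sigma))>\sigma/8$. In that case $2\beta<L_0+256L_1^2/\mu\le256L$. This proves (2.7).

The ratio $\beta/\sigma$ is a power of 4 between 64 and $2^{18}\kappa$. Hence $\alpha\le1/32$, and $N$ is an integer not exceeding $N_*$. Every rejected cycle doubles $N$, so the rejected cycles have total length at most $N_*$. Consequently $\nu\le(s+2)N_*$. Since $G(\bar S)\le2^{18}\kappa2^{-s}V$, Lemma 2.2 gives (2.8).

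When a cycle is opened, $\Gamma=G(\bar S)$ and $P\le G(\bar S)$, so that

$$V=2^s(\sigma/\beta)G(\bar S).\tag{2.9}$$

Write $E_0=E(x_0,y_0)$. We have $\|F(x_0)+By_0\|^2\le2LE_0^2$ and $\|B^\top x_0-g\|_{H^{-1}}^2\le E_0^2/L$. Therefore $V(\mathcal C_0)\le(\kappa+32)E_0^2/64\le\kappa E_0^2$. □

For the next two lemmas, equip $R^n\times R^m$ with the norm $|(x,y)|^2=\sigma\|x\|^2+\beta^{-1}\|y\|_H^2$ and its inner product $\langle\cdot,\cdot\rangle$. Associate with a state the vectors

$$X=(x,y),\qquad R=\big((v+By)/\sigma,\ -\beta H^{-1}(B^\top x-g)\big),\qquad Z=\bar X-R=(z,\lambda(x)).$$

Then $G=a+\frac12|R|^2$ and $\Gamma=a+\frac12|X-Z|^2$. For any two states the terms containing $B$ cancel in

$$\langle R-\tilde R,X-\tilde X\rangle=(v-\tilde v,x-\tilde x).\tag{2.10}$$

**Lemma 2.5.** *If $t\ge5T$ and* (2.3) *holds, then $\Gamma'+P'\le(1-\alpha)(\Gamma+P)$, where primes denote values after Step* 3.

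*Proof.* Let $Y=(\zeta,w')$, so that $X'=(1-\alpha)X+\alpha Y$. By (2.10), $\alpha(h-v,\zeta-x)=-\langle Z'-Z,Y-X\rangle$. Hence

$$a'=(1-\alpha)\big[a-\langle Z'-Z,Y-X\rangle\big]+D.$$

We also have

$$\begin{aligned}
|X'-Z'|^2&\le(1-\alpha)|X-Z'|^2+\alpha|Y-Z'|^2,\\
|X-Z'|^2&=|X-Z|^2+|Y-Z'|^2-|Y-Z|^2+2\langle Z'-Z,Y-X\rangle.
\end{aligned}$$

Combining the three relations gives

$$\Gamma'\le(1-\alpha)\Gamma+D+\tfrac12|Y-Z'|^2-\tfrac{1-\alpha}2|Y-Z|^2.$$

Put $Q_1=\frac\sigma2\|\zeta-z\|^2$ and $Q_2=\frac1{2\beta}\|w'-\lambda(x)\|_H^2$, so that $\frac12|Y-Z|^2=Q_1+Q_2$. Since $\zeta-z'=\frac\alpha\sigma(F_1(\zeta)-F_1(z))$, test (2.3) yields

$$\Gamma'\le(1-\alpha)\Gamma+P'+\tfrac14Q_1-(1-\alpha)(Q_1+Q_2).\tag{2.11}$$

The argument of $\Psi_t$ in Step 1 is $H(\lambda(\xi)-w)$. By (A2) and $t\ge5T$,

$$5\|w'-\lambda(\xi)\|_H\le\|w-\lambda(\xi)\|_H\le\|w-\lambda(x)\|_H+\|w'-\lambda(x)\|_H+\|w'-\lambda(\xi)\|_H.$$

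Moreover, $\|\lambda(x')-\lambda(\xi)\|_H\le\alpha\beta\|\zeta-z\|$. By the choice of $\alpha$,

$$\sqrt{P'}\le\tfrac14\big(\sqrt P+\sqrt{Q_2}+\sqrt{Q_1}\big),$$

and so $2P'\le\frac38(P+Q_1+Q_2)$. Add $P'$ to both sides of (2.11) and use $1-\alpha\ge5/8$. □

**Lemma 2.6.** *A step of Algorithm* 2.1 *with $t\ge5T$ does not increase $V$, whatever efforts were used in earlier steps.*

*Proof.* A step that stays within a cycle is covered by Lemma 2.5. A step that changes $\sigma$ or $\beta$ multiplies $G(\bar S)$ by at most 4 and divides $\sigma/\beta$ by 4, so (2.9) applies.

It remains to consider acceptance. Let $M$ be the maximum in (2.4) before the step, and let $S$ be the accepted state. Then $G(\bar S)\le M$. By Lemma 2.5, at $S$ we have $\Gamma\le2(1-\alpha)^NM\le M/64$.

With $\Delta=X-\bar X$ we have $R=X-Z-\Delta$. Therefore (2.10) gives

$$(v-\bar v,x-\bar x)=\langle X-Z-\bar R,\Delta\rangle-|\Delta|^2\le\tfrac12|X-Z|^2+\tfrac12|\bar R|^2.$$

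Thus $\mathcal D\le4(\Gamma+G(\bar S))\le5M$. Next,

$$\|y-\bar y\|_H^2\le2\|v-\bar v\|^2+4\|v+By\|^2+4\|\bar v+B\bar y\|^2.$$

Neither (a) nor (b) applied, and $\beta\ge64\sigma$. Hence

$$|\Delta|^2\le\tfrac3{64}\mathcal D+\tfrac18\big(G(S)+G(\bar S)\big).$$

Finally $G(S)\le2\Gamma+|\Delta|^2$, which gives $\frac78G(S)\le\frac{25}{64}M$. So $G(S)\le M/2$, and (2.9) completes the proof. □

### 2.5. An analysis of Algorithm 2.2.

We first describe when the estimates of $V$ can be trusted.

**Lemma 2.7.** *The following hold:*

1. *$V\le V_{t,p}$ if $T\le2^pt$;*
2. *$V_{t,p}\le(1+2\cdot6^{-p})V$ if $t\ge5T$;*
3. *$V_{t,0}\le2V$ for every $t$.*

*Proof.* Let $e_j=\|c-Hd_j\|_{H^{-1}}^2$. Then $\ell_j=e_0-e_j$, and (A2) gives $e_{j+1}\le e_jT^2/(T^2+t^2)$. Moreover,

$$U_{t,p}(c)-e_0=2\cdot4^p(e_p-e_{p+1})-e_p.$$

This is nonnegative if $T\le2^pt$. It is at most $2(4/26)^pe_0$ if $t\ge5T$, and at most $e_0$ if $p=0$. The claims follow because (2.4) is built from sums and a maximum of nonnegative terms. □

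**Lemma 2.8.** *No test in Algorithm* 2.2 *fails when $t\ge5T$. Hence $t<10T$ throughout, and the number $q$ of doublings of $t$ is less than $\log_2(10T)$.*

*Proof.* By construction, $t\le\min\{t_A,t_W\}$ whenever Step 2 or Step 3 is entered. Part 1 of Lemma 2.7, applied to the definition of $\tau$ and to the tests already passed, shows that

$$V(\mathcal A)\le\theta_{\nu_A}^2\tau\quad\text{if }T\le2^{\nu_A}t_A,\tag{2.12}$$

$$V(\mathcal W)\le\theta_{\nu_W}\theta_{\nu_W-1}\tau\quad\text{if }\mathcal W\ne\mathcal A\text{ and }T\le t_W.\tag{2.13}$$

Suppose $t\ge5T$, so that both conditions on $T$ hold. In both tests $p\ge1+\log_2\nu$, and hence $V_{t,p}\le(1+\nu^{-2})V$ by part 2 of Lemma 2.7.

In Step 2, Lemma 2.6 gives $V(\mathcal C)\le V(\mathcal W)\le\theta_{\nu-1}^2\tau$, so the test is passed. Step 3 is entered only with $\mathcal W\ne\mathcal A$, and its test is passed by (2.13). □

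*Proof of Theorem* 2.3. Put

$$\nu_*=\big\lceil N_*\log_2(2^{31}\kappa^4/\varepsilon^2)\big\rceil\le C\sqrt\kappa\log(2\kappa/\varepsilon).$$

Call an anchor *decisive* if its score $2^{\nu_A}t_A$ is at least $10T\,4^{\nu_*}$. Since $t<10T$, a decisive anchor has depth at least $\nu_*$. By (2.12) and part 3 of Lemma 2.7, it also has $V(\mathcal A)\le32V(\mathcal C_0)$. By Lemma 2.4, its center satisfies $E\le\varepsilon E(x_0,y_0)$.

Once a decisive anchor exists, the highest-scoring anchor is always decisive. It therefore suffices to bound the work done until the first one is confirmed. The bounds will also show that this happens.

*Depths.* During this period $2^{\nu_A}t\le2^{\nu_A}t_A<10T\,4^{\nu_*}$, and so

$$\nu_A\le\bar\nu(t):=2\nu_*+\log_2(10T/t).$$

On entry to Step 2 we have $\nu_W\le2\nu_A$. We also have $b\le\nu_W+1$, because the blocks passed at the current effort have total length $b-1$ and all contribute to $\nu_W$. Thus every configuration tested has depth

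$$\nu\le4\nu_A+1\le4\bar\nu(t)+1,\tag{2.14}$$

and $\nu_W\le4\nu_A+1$ at all times.

*Solver steps.* Fix an effort $t$. Step 1 is executed at most once. The blocks of Step 2 have lengths $1,2,4,\dots$, bounded by (2.14). These blocks and their tests need $O(\bar\nu(t)+\log^2\bar\nu(t))=O(\bar\nu(t))$ calls. The depths in successive executions of Step 3 at least double, so these also need $O(\bar\nu(t))$ calls.

Each call costs $t$ solver steps. Summing over the powers of two below $10T$ gives

$$C\sum_t t\,\bar\nu(t)\le CT\nu_*,$$

which is (2.6).

*Evaluations.* Each step of Algorithm 2.1 makes at most four evaluations, so we count these steps. Let $\Sigma$ be the total length of the blocks that passed the test of Step 2. Each step in such a block either contributes to the present $\nu_W\le4\bar\nu(1)+1$, or has been discarded in one of two ways.

A restart discards at most $4\nu_A+1$ steps. It requires at least $\nu_A+1$ doublings of $t$ since the anchor was set. These periods are disjoint for different restarts, so restarts discard at most $4q$ steps in all.

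A rollback discards $\nu_W-\nu_A$ steps. After a doubling, Step 2 is first re-entered with $\mathcal W=\mathcal A$, so all these steps were made at one effort. If $b'$ is the length of their last block, there are fewer than $2b'$ of them. The rollback requires more than $b'$ doublings since $\mathcal W$ was set. These periods are again disjoint, so rollbacks discard at most $2q$ steps.

Hence $\Sigma\le4\bar\nu(1)+1+6q$. At each effort at most one block fails, and its length is one more than the total passed at that effort. The number of steps is therefore at most

$$2\Sigma+q\le C\big(\nu_*+\log(10T)\big),$$

which proves (2.5). □

## 3. Variable preconditioners.

In [10] the preconditioner may follow the Jacobian, and the rate involves only local condition numbers. Both features can be retained. We return to the original variables and write $\varrho(x,y)$ for the Euclidean norm of the residual of (1.1).

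**Algorithm 3.1** (Algorithm 2.2 in rounds). For $j=1,2,\dots$, let $\varrho_j$ be the residual of the current pair $(x,y)$, and stop if it is zero.

*Step* 1. Choose a symmetric positive definite $\hat A_j$. Start Algorithm 2.2 from $(x,y)$ with this preconditioner and with $\|x_{-1}-x\|=\varrho_j$. Interrupt it just before its $(j+1)$st use of Algorithm 2.1.

*Step* 2. Replace $(x,y)$ by the reported pair if that lowers $\varrho$.

**Theorem 3.1.** *Let $F=\nabla J$ be Lipschitz, strongly monotone, and $C^1$ near $x^*$. Suppose that the matrices $\hat A_j$ and their inverses are bounded, and that the solvers for $B^\top\hat A_j^{-1}B$ satisfy* (A2) *with a common $T$. Put*

$$A=\nabla F(x^*),\qquad\kappa_A=\limsup_{j\to\infty}\operatorname{cond}(\hat A_j^{-1}A).$$

*Then Algorithm* 3.1 *converges from every initial pair. For all sufficiently small $\varepsilon$, it achieves $\varrho\le\varepsilon$ with at most $C\sqrt{\kappa_A}\log(1/\varepsilon)$ evaluations of $F$ and $CT\sqrt{\kappa_A}\log(1/\varepsilon)$ solver steps.*

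*Proof.* Constants $K_i$ below may depend on the problem and the initial pair, but not on $j$. The constants $\mu$ and $L$ for the matrices $\hat A_j$ are uniformly bounded above and below. By Lemma 2.2 and Lipschitz continuity, $\varrho$ and $E$ are uniformly equivalent. Theorem 2.3 gives $\varrho_{j+1}\le K_1e^{-j/K_1}\varrho_j$ for large $j$. Hence $\varrho_j\le K_2e^{-j^2/K_2}$.

The updates in Algorithm 2.1 leave the values $x^*,y^*,F(x^*)$ fixed. Also, $F$ is Lipschitz, (2.7) holds, and $\|\Psi_t(c)\|_H\le2\|c\|_{H^{-1}}$. So one step multiplies the largest deviation of the stored vectors from these values by at most a constant. All evaluation points of round $j$ therefore lie within $K_3^{\,j+1}\varrho_j$ of $x^*$, and this tends to zero.

Let $J_2$ be the quadratic Taylor polynomial of $J$ at $x^*$. Let $\varphi$ be a smooth, compactly supported function equal to 1 near the origin, and set

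$$\tilde J=J_2+\varphi\big((\cdot-x^*)/r\big)(J-J_2).$$

For small $r$, Taylor's theorem gives $\frac12A\le\nabla^2\tilde J\le2A$ everywhere. The map $\nabla\tilde J$ agrees with $F$ near $x^*$ and yields the same solution of (1.1). For large $j$, round $j$ is thus also a run on $\nabla\tilde J$, whose condition number relative to $\hat A_j$ is at most $5\kappa_A$. Theorem 2.3 now gives

$$\varrho_{j+1}\le K_4\exp\big(-j/(C\sqrt{\kappa_A})\big)\varrho_j.$$

Round $j$ makes $O(j)$ evaluations. Its depths are at most $j$, so the count in section 2.5 shows that it makes $O(Tj)$ solver steps. Summing over $j$ proves the claim. □

*Remark* 3.1. Assumption (3.16) of [10] forces the generalized Jacobian to be single valued and Lipschitz, so $F$ is $C^1$. The smoothness hypothesis of Theorem 3.1 is therefore weaker than that of [10, Theorem 3.2].

## 4. A lower bound on the number of evaluations.

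If $T$ is known, Lemmas 2.4 and 2.6 show that Algorithm 2.1 with $t=\lceil5T\rceil$ achieves (2.5) without the term $\log T$. We now prove that this term cannot be removed otherwise.

Let $\hat A=\hat K=I$, $f=0$, $g\ne0$, and $(x_0,y_0)=0$, and put $\chi=\operatorname{cond}(B^\top B)$. A *span method* is a deterministic method that receives the dimensions and $g$, and can apply $F$, $B$, and $B^\top$. Each vector that it submits or reports must be a linear combination of vectors of the same space taken from $g$ and the earlier answers. Algorithm 2.2 with conjugate gradients and $x_{-1}=Bg$ is a span method. Randomized eigenvalue estimates are outside this class.

Call a report *accurate* if $E\le\frac14E(0,0)$. Call a problem *mild* if $F$ is a symmetric positive definite matrix with $\kappa\le7$.

**Theorem 4.1.** *Suppose that on every mild problem a span method makes an accurate report within $C_0\sqrt\chi$ products with $B$ and $B^\top$. Then there is $c_0>0$, depending only on $C_0$, with the following property. For all large $\bar\chi$, there is a mild problem with $\chi\le\bar\chi$ on which the method evaluates $F$ at least $c_0\log\bar\chi$ times before its first accurate report.*

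*Proof.* We use the chain technique of [15, 18], with a nested family of chains. Fix integers $\ell\ge2$ and $\Lambda$ such that $\ell>4C_0$ and $\Lambda\ge10\ell e^{2\ell}$. Put $m_j=\Lambda^j$ and $n_j=\ell m_j$ for $j\ge1$, and $n_0=0$. Let $k$ be the largest integer with $16m_k^2\le\bar\chi$.

We construct $k$ problems, all with $m=n_k$ and $x=(u,\hat u)\in R^m\times R^m$. In each of them

$$F(u,\hat u)=(2u-\hat u,\ \hat u-u),$$

so $\kappa=(3+\sqrt5)/(3-\sqrt5)<7$. The constraints $B^\top x=g$ are

$$u_1=1,\qquad u_{i+1}-\rho_iu_i=0\quad(1\le i<m).$$

In problem $j$ we set $\rho_i=e^{-1/m_l}$ when $n_{l-1}<i\le n_l$ with $l<j$, and $\rho_i=e^{-1/m_j}$ when $i>n_{j-1}$.

The bidiagonal constraint matrix has norm at most 2. Its inverse has norm at most $(1-e^{-1/m_j})^{-1}\le2m_j$. Thus $\sqrt\chi\le4m_j$. The solution has $u_1^*=1$, $u_{i+1}^*=\rho_iu_i^*$, and $\hat u^*=u^*$.

We first locate the mass of the solution of problem $j$. For $l\le j$ let $h_l=u^*_{n_{l-1}+1}$; then $h_{l+1}\ge e^{-\ell}h_l$ for $l<j$. Hence

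$$\sum_{i\le n_{j-1}}(u_i^*)^2\le\sum_{l<j}\ell m_lh_l^2\le\ell m_jh_j^2\sum_{d\ge1}\big(e^{2\ell}/\Lambda\big)^d\le\tfrac19m_jh_j^2.$$

The next $m_j$ entries contribute at least $e^{-2}m_jh_j^2$, which is larger. So the entries $\hat u_i^*$ with $i>n_{j-1}$ carry at least a quarter of $\|x^*\|^2$.

Since $\|By^*\|=\|F(x^*)\|\le L\|x^*\|$, an accurate report has $\|x-x^*\|^2\le\frac18\|x^*\|^2$. It must therefore have $\hat u_i\ne0$ for some $i>n_{j-1}$.

By induction, after $r$ products all available vectors vanish at indices above $r+1$, in both halves of $x$ and in $y$. A product with $B$ has zero second half. An accurate report on problem $j$ thus requires an evaluation of $F$ made after at least $n_{j-1}$ products. By hypothesis, such a report comes within $4C_0m_j<n_j$ products. So on problem $j$ the method evaluates $F$ while its product count lies in $[n_{j-1},n_j)$.

The first $n_j$ products involve only $\rho_1,\dots,\rho_{n_j}$, which are the same in problems $j$ and $k$. By determinism, the same evaluation is made on problem $k$. These $k$ intervals are disjoint, and an accurate report on problem $k$ needs an evaluation after at least $n_{k-1}$ products. At least $k$ evaluations therefore precede it. Finally, $k\ge c_0\log\bar\chi$ for large $\bar\chi$. □

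*Remark* 4.1. Any span method obeying (2.6) with $T=\sqrt\chi$ satisfies the hypothesis of Theorem 4.1. For such methods, $\log T$ in (2.5) cannot be replaced by $o(\log T)$, even when $F$ is linear and its spectrum is known.
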